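\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\price}{\operatorname{price}}

\begin{document}

\title{The Price of Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On Goodman and Salow's probabilistic account \cite{GS23}, belief is relative to a question and a threshold $t$, and belief revision is better behaved when the question is \emph{orthogonal} to the evidence. They decline to require orthogonality, on the ground that it leads to skepticism. We ask how much skepticism it leads to. What probability of error must an agent tolerate for some orthogonal question to deliver all of her beliefs, at every body of evidence? For finite structures, whose states may be subdivided by unobserved details, we give an exact formula for this \emph{price}. If evidence accumulates in stages and the beliefs held at each stage are verified or falsified within $\ell$ stages, the price is at most $\ell^\ell/(\ell-1)^{\ell-1}$ times $1-t$, however many stages there are, and this factor is optimal. For Goodman and Salow's own example, beliefs about how often a fair coin will land heads, the price is at most $C(1-t)$, where the (large) constant $C$ does not depend on the number of flips. The corresponding statement fails for Lin and Kelly's tracking theory and for the stability theory as formulated in \cite{GS23}. We also give a natural question, with $t=.99$, whose price tends to $1$ as the number of observations grows.
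\end{abstract}

\section{Probability Structures and Policies}

We use the models of \cite{GS23}, restricted throughout to finitely many states, each of positive probability.

\begin{definition}
A \emph{frame} $\langle S,\cE,Pr\rangle$ consists of a finite set $S$ of states, a non-empty family $\cE$ of non-empty subsets of $S$ (the bodies of evidence), and a strictly positive probability distribution $Pr$ on $S$. A \emph{probability structure} adds a partition $Q$ of $S$ (the question) and a threshold $t\in[0,1]$. With $[s]_Q$ the answer containing $s$, and $Pr_E=Pr(\cdot|E)$, its belief sets are
\[
B(E)=\{s\in E: Pr_E(\{s': Pr_E([s']_Q)>Pr_E([s]_Q)\})<t\}.
\]
\end{definition}

\noindent The propositions believed on evidence $E$ are the supersets of $B(E)$, and always $Pr_E(B(E))\geq t$. We call a structure, or its question, \emph{orthogonal} if it satisfies:
\begin{itemize}
\item[] \textsc{orthogonality}: Evidence preserves the odds between answers that it leaves open.
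\begin{itemize}
\item[] If $s,s'\in E\in\cE$, then $\frac{Pr_E([s]_Q)}{Pr_E([s']_Q)}=\frac{Pr([s]_Q)}{Pr([s']_Q)}$.
\end{itemize}
\end{itemize}
Goodman and Salow show that this condition secures two principles that otherwise fail. By $\Diamond R$, a discovery consistent with your beliefs reverses none of them. By $\Pi-$, among any exclusive and exhaustive discoveries you might make, at least one costs you no beliefs. They nevertheless reject the condition as a general constraint, because of the case $n=100$ of the following example.
\begin{quote}
\textbf{Many Flips}\\ A fair coin is flipped $n$ times in full view.
\end{quote}
The states are the $2^n$ sequences, and a body of evidence specifies an initial segment. The question \emph{how many heads will there be} lets you believe that there will be at most 90 heads in 100 flips, but it is not orthogonal. The question \emph{which sequence will occur} is orthogonal, but lets you believe nothing beyond your evidence.

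This leaves open how much of the skepticism is due to \textsc{orthogonality} itself. The one belief just mentioned is easily saved. Ask \emph{how will the coin land up to its tenth tail}, the answer being the whole sequence if there is no tenth tail. Each body of evidence is a union of answers or lies inside one, so the question is orthogonal. Sequences with more than 90 heads belong to its least probable answers, and are initially ruled out even at $t=1-10^{-14}$.

The harder task is to save \emph{all} of the agent's beliefs, at \emph{all} the bodies of evidence she might have, with a single orthogonal question. We measure its difficulty as follows.

\begin{definition}
A \emph{policy} on a frame assigns to each $E\in\cE$ a set $b(E)\subseteq E$. Its \emph{error set} at $E$ is $N(E)=E\setminus b(E)$, and its \emph{risk} is $\max_{E\in\cE}Pr_E(N(E))$. For $\cF\subseteq\cE$, let $N(\cF)=\bigcup_{F\in\cF}N(F)$.
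\end{definition}

\begin{definition}
A \emph{fine-graining} of a frame divides each state, and its probability, among finitely many new states. Propositions and bodies of evidence are identified with their preimages, so the added detail is never observed. A probability structure on a fine-graining \emph{supports} $b$ if $B(E)\subseteq b(E)$ for all $E\in\cE$. The \emph{price} of $b$ is the infimum of $1-t$ over all orthogonal structures that support $b$.
\end{definition}

\noindent The belief function of any probability structure is a policy of risk at most $1-t$. The price of a policy is at least its risk, and we want to know how much larger it can be. We place no requirement of naturalness on the supporting question. Our lower bounds therefore apply to all orthogonal questions, while our upper bounds show only what the constraint itself permits.

\section{Principles and Results}

Consider two conditions on a policy and a number $t$. The first is from \cite{GS23}.
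\begin{itemize}
\item[] \textsc{threshold}: Whatever your evidence, your present beliefs are probably all true.
\begin{itemize}
\item[] $Pr_E(N(E))\leq 1-t$ for all $E\in\cE$.
\end{itemize}
\item[] \textsc{joint threshold}: Any collection of bodies of evidence has a member on which it is probable that you err at none of them.
\begin{itemize}
\item[] If $\emptyset\neq\cF\subseteq\cE$, then $Pr_E(N(\cF))\leq 1-t$ for some $E\in\cF$.
\end{itemize}
\end{itemize}
The second is exactly the limit that \textsc{orthogonality} places on how much can be believed. (All proofs are in the appendix.)

\begin{proposition}\label{p:formula}
A policy is supported by an orthogonal structure with threshold $t$ if and only if it satisfies \textsc{joint threshold}. Hence
\[
\price(b)=\max_{\emptyset\neq\cF\subseteq\cE}\ \min_{E\in\cF}\ Pr_E(N(\cF)).
\]
\end{proposition}

\noindent The belief sets constructed in the proof are unions of original states. So they form a policy on the original frame, which includes all the beliefs of $b$ and obeys $\Diamond R$ and $\Pi-$.

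From now on evidence accumulates over time. An \emph{$n$-stage process} is a frame with $\cE=\cP_0\cup\dots\cup\cP_{n-1}$, where the $\cP_k$ are partitions of $S$, each refining the one before. To \emph{add noise} to a process is to fine-grain it and let each discovery also reveal two fresh fair coin flips, independent of everything else. With noise, and without \textsc{orthogonality}, a fixed question imposes no limit beyond \textsc{threshold}:

\begin{proposition}\label{p:noise}
Take an $n$-stage process with rational probabilities, a threshold $t>0$, and propositions $N_0,\dots,N_{n-1}$ with $Pr_E(N_k)\leq 1-t$ for all $E\in\cP_k$. One can add noise and choose a single question so that $B(E)=E\setminus N_k$ for every stage $k$ and every body of evidence $E$ at that stage.
\end{proposition}

\noindent In particular we may take $N_k=N(\cP_k)$ for any policy satisfying \textsc{threshold}. In this sense, the gap between risk and price is due to \textsc{orthogonality}, and not to the use of one question throughout.

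\section{Delay}

Since \textsc{joint threshold} pools errors made at different times, one might expect the price to approach $1$ whenever an agent takes small risks for long enough. Consider:
\begin{quote}
\textbf{No Streaks}\\ You watch a very long series of flips of a fair coin. Whenever at least twenty remain, you believe that the next twenty will not all land the same way.
\end{quote}
You are almost certain to be wrong at some point. But you soon find out whether each belief was true, and this turns out to keep the price down.

Say that a policy on an $n$-stage process has \emph{delay} $\ell\geq1$ if $b(E)$ is a union of cells of $\cP_{k+\ell}$ whenever $E\in\cP_k$ and $k+\ell<n$. Every policy has delay $n$. Define polynomials by
\[
Z_k(p)=1\quad(k\leq 0),\qquad Z_{k+1}(p)=Z_k(p)-p\,Z_{k+1-\ell}(p)\quad(k\geq 0).
\]
Let $c(n,\ell)$ be the reciprocal of the least $p>0$ at which one of $Z_1(p),\dots,Z_n(p)$ is non-positive.

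\begin{proposition}\label{p:delay}
Let $0<t<1$. Over policies with delay $\ell$ and risk at most $1-t$ on $n$-stage processes, the supremum of the price is exactly
\[
\min\{1,\ c(n,\ell)(1-t)\}.
\]
The supremum is the same over those of them that are belief functions of probability structures with threshold $t$. Moreover, $c(n,\ell)=n$ for $n\leq\ell$, and $c(n,\ell)$ is non-decreasing in $n$ with limit $\ell^\ell/(\ell-1)^{\ell-1}<e\ell$ (where $0^0=1$).
\end{proposition}

\noindent So \textsc{orthogonality} is free for beliefs settled by the next discovery. For beliefs settled within two discoveries, the worst it can do is multiply the risk by $4$, and for three, by $27/4$. In \textbf{No Streaks} the risk is $2^{-19}$ and the delay is $20$, so one orthogonal question delivers all your beliefs at threshold $.9998$, however long the series is. With no restriction on delay, the worst case is linear in the number of stages.

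The extremal examples are variations on the surprise examination:
\begin{quote}
\textbf{Slow News}\\ An inspection will take place on one of $n$ days. Independently of the date, there is probability $K$ that it finds a fault. You hear of the inspection and its outcome $\ell$ days afterwards. Each day, you believe that no fault will be found that day.
\end{quote}
As long as you have heard nothing, the probability that one of these beliefs is false is $K$. So the price is at least $K$. If $\ell=1$, the risk is also $K$, since on the last possible day you can deduce the date. If $\ell>1$, you can always suspect that the inspection has already happened, and a well-chosen distribution of dates brings the risk down to $K/c(n,\ell)$. Proposition~\ref{p:delay} says that no policy on any process does worse than this.

\section{Coins and Dice}

Return to \textbf{Many Flips}. Let $b_{n,t}$ be the belief function for the question \emph{how many heads will there be} at threshold $t$. These beliefs may stay unsettled until the end, so Proposition~\ref{p:delay} gives only a bound that grows with $n$. And for fixed $t<1$, the probability that the agent is never wrong tends to $0$. Even so, the price does not grow.

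We prove this for a bolder policy. Let $b^*_{n,\delta}$ rule out, at each $E$, the union of all propositions of the forms \emph{there will be at least $j$ heads} and \emph{there will be at most $j$ heads} that have probability at most $\delta$ given $E$.

\begin{proposition}\label{p:coin}
There is an absolute constant $C$ such that, in \textbf{Many Flips}, $\price(b^*_{n,\delta})\leq 2C\delta$ for all $n$ and all $\delta>0$. Consequently
\[
\price(b_{n,t})\leq C(1-t)\qquad\text{for all $n$ and all $0<t<1$.}
\]
One may take $C=10^5$.
\end{proposition}

\noindent The risk of $b_{n,t}$ tends to $1-t$ by the central limit theorem, so the dependence on $t$ is optimal. The constant is crude. It makes the bound informative only for very high thresholds, and at $n=100$ Proposition~\ref{p:delay} gives the better factor $101$. The point is that one constant serves for all $n$.

The reason is that the errors the agent has risked so far always form two tails of the same count. Newly ruling out an upper tail adds nothing unless the old upper tail has become improbable. The proof shows that a fair coin cannot keep renewing one tail in this way without also tending to settle whether the count lies in the other.

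Lengthening Goodman and Salow's example thus does not produce an unbounded conflict between \textsc{orthogonality} and anti-skepticism. A different example does:
\begin{quote}
\textbf{Most Frequent Face}\\ A fair $d$-sided die is rolled $n$ times in full view. The face that comes up most often wins, with ties broken by an unobserved fair lottery. The question is \emph{which face will win}.
\end{quote}

\begin{proposition}\label{p:die}
\textup{(i)} In \textbf{Most Frequent Face}, with $d\geq3$ and $t=1-1/d$, the price of the belief function tends to $1$ as $n\to\infty$. \textup{(ii)} On any process, the belief function for a question with $d$ answers and threshold $t>0$ has price at most $(d-1)(1-t)/t$.
\end{proposition}

\noindent With a hundred-sided die, everything the agent believes has probability at least $.99$ when she believes it. Yet with enough rolls, any orthogonal question that preserves her beliefs needs a threshold as close to $0$ as we like. The beliefs responsible are lottery-like: early on, she believes that the face currently in last place will not win, and each face is likely to take a turn in last place. By (ii), no question with fewer answers could drive the price to $1$ at this threshold.

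\section{Comparisons}

\subsection{Tracking and Stability}

Goodman and Salow compare their account with two others. Lin and Kelly's tracking theory \cite{LK12}, with parameter $\tau\in[0,1]$, has the belief sets
\[
B_{LK}(E)=\{s\in E: Pr_E([s]_Q)\geq\tau Pr_E(q)\text{ for all }q\in Q\}.
\]
A strengthening of Leitgeb's theory \cite{Leit17} keeps $B$ but imposes \textsc{stability}: a union of answers whose prior probability meets the threshold still meets it given any $E\in\cE$ consistent with that union.

In \cite{GS23}, the coin example is taken to push the tracking theory away from \textsc{orthogonality} just as it does the authors' own account. Measured by price, the theories differ sharply.

\begin{proposition}\label{p:rivals}
Fix $0<t<1$, and consider structures on fine-grainings of \textbf{Many Flips}. \textup{(i)} There are numbers $\eta_n\to0$ such that, for any orthogonal question and any $\tau$, if $B_{LK}(E)\subseteq b_{n,t}(E)$ for all $E$, then $Pr(B_{LK}(S))\leq\eta_n$. \textup{(ii)} If $b_{n,t}(S)\neq S$, any structure that satisfies \textsc{stability} and supports $b_{n,t}$ has threshold at most $1/2$.
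\end{proposition}

\noindent For $t$ near $1$ and $n$ large, then, only Goodman and Salow's account of the three can combine \textsc{orthogonality}, a high probability for everything believed, and all the ordinary beliefs about the number of heads. Part (ii) is close to an observation of Kelly and Lin \cite{KL21} about flipping a coin until it lands heads.

\subsection{Earlier Results and Methods}

The account originates in \cite{GS21}, and its dynamics are studied in \cite{GS23,GS25} by testing principles of revision. Mierzewski \cite{Mier25} characterizes the revision operators generated by Leitgeb's stability rule. Our question is different, since the prior is given and the agent's beliefs may be strengthened. We know of no earlier treatment of it beyond the informal argument in \cite{GS23}.

Several of our tools are borrowed. \textsc{joint threshold} is an analogue, for a fixed prior, of the tolerance test for sets of conditionals \cite{Adams75,Pearl90}, and the ranking used for Proposition~\ref{p:formula} is built in the manner of Pearl's System Z. The polynomials $Z_k$ and the limiting constant in Proposition~\ref{p:delay} are known from Shearer's form of the Lov\'asz local lemma \cite{Shearer85}, applied to sequences with finite-range dependence \cite{LSS97,MT12}. Our comparison with $Z_k$ adapts the induction used there. What is new is that these polynomials govern the price, in a setting with no independence assumption. Proposition~\ref{p:die}(ii) adapts Kerridge's bound on misleading posteriors \cite{Kerr63}. The proof of Proposition~\ref{p:coin} uses a discrete form of a standard moment inequality from reliability theory \cite{BP75}.

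\section{Further work}

Three problems remain open. The first is to find the best constant in Proposition~\ref{p:coin}, and to determine whether a uniform bound holds for biased coins. Our proof uses the symmetry between the two tails.

The second is to find the price when fine-graining is not allowed. The lower bounds above still apply, but the upper bounds use unobserved detail to make some answers less probable than others.

The third is to unify Propositions~\ref{p:delay} and~\ref{p:coin}. In both, old risks tend to be resolved about as quickly as new ones are taken, whereas in \textbf{Most Frequent Face} they are not. It would be useful to have a measure of this rate that determines the price up to a constant factor.

\appendix
\section{Proofs}
\setcounter{proposition}{0}

\begin{proposition}
A policy is supported by an orthogonal structure with threshold $t$ if and only if it satisfies \textsc{joint threshold}.
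\end{proposition}

\begin{proof}
Write $w(s)=Pr([s]_Q)$. In an orthogonal structure,
\begin{equation}\label{e:rank}
B(E)=\{s\in E: Pr_E(\{s':w(s')>w(s)\})<t\}.
\end{equation}
Suppose such a structure supports $b$, and let $\emptyset\neq\cF\subseteq\cE$. We may assume $N(\cF)\neq\emptyset$. Choose a fine-grained state $s\in N(\cF)$ with $w(s)$ maximal, and $E\in\cF$ with $s\in N(E)$. Then $s\in E\setminus B(E)$, so $\{s':w(s')>w(s)\}$ has probability at least $t$ given $E$. This set is disjoint from $N(\cF)$. Hence $Pr_E(N(\cF))\leq1-t$.

Conversely, assume \textsc{joint threshold}. Apply it to $\cE$, remove the member it provides, and repeat. This lists $\cE$ as $E_1,\dots,E_m$ with
\[
Pr_{E_i}(N(\{E_i,\dots,E_m\}))\leq1-t\quad\text{for all }i.
\]
Let $r(s)$ be the largest $i$ with $s\in N(E_i)$, or $0$ if there is none. Then $Pr_{E_i}(r<i)\geq t$. Choose an integer $M$ exceeding every ratio between probabilities of states. Divide each $s$ into $M^{r(s)}$ equiprobable states, and let $Q$ be the partition into singletons, which is orthogonal. If $r(s')<r(s)$, each part of $s'$ is more probable than each part of $s$. If $s\in N(E_i)$, then $r(s)\geq i$, so by \eqref{e:rank} no part of $s$ is in $B(E_i)$. Thus the structure supports $b$. The formula for the price follows.
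\end{proof}

\begin{proposition}
On an $n$-stage process with rational probabilities, suppose $t>0$ and $Pr_E(N_k)\leq1-t$ for all $E\in\cP_k$. After adding noise, a single question gives $B(E)=E\setminus N_k$ at every stage $k$.
\end{proposition}

\begin{proof}
After fine-graining we may assume that $Pr$ is uniform. Add independent pairs of fair bits $U_1,\dots,U_n$, of which $U_1,\dots,U_k$ are known at stage $k$. (So $U_n$ is never observed.) Let $x_k$ be the indicator of $N_k$, let $x_n=0$, and put
\[
e_j(s)=1+x_{j-1}(s)-x_j(s)\in\{0,1,2\}\qquad(1\leq j\leq n).
\]
Let an answer specify $s$ together with the first $e_j(s)$ bits of each $U_j$.

Suppose the evidence consists of $E\in\cP_k$ and the values of $U_1,\dots,U_k$. An answer that specifies $s$ and is consistent with this evidence has conditional probability
\[
|E|^{-1}\,2^{-\sum_{j>k}e_j(s)}=|E|^{-1}\,2^{-(n-k)-x_k(s)}.
\]
So the remaining answers outside $N_k$ are tied for most probable, and are left open since $t>0$. Their total probability is at least $t$, so the answers inside $N_k$ are ruled out.
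\end{proof}

\begin{proposition}
For $0<t<1$, the supremum of the price over policies with delay $\ell$ and risk at most $1-t$ on $n$-stage processes is $\min\{1,c(n,\ell)(1-t)\}$, and it is approached by belief functions with threshold $t$. Also $c(n,\ell)=n$ for $n\leq\ell$, and $c(n,\ell)$ is non-decreasing in $n$ with limit $\ell^\ell/(\ell-1)^{\ell-1}$.
\end{proposition}

\begin{proof}
Write $\varepsilon=1-t$.

\emph{Upper bound.} Let $K>0$ be the price. By Proposition~\ref{p:formula} there is a non-empty $\cF$ such that $D=N(\cF)$ has $Pr_E(D)\geq K$ for every $E\in\cF$. For $s\in D$, let $J(s)$ be the least $k$ with $s\in N(\cF\cap\cP_k)$, and let $J=\infty$ outside $D$. Put $R_k=Pr(k\leq J<\infty)$. Then $R_k=Pr(D)>0$ for $k\leq0$, and $R_n=0$.

Fix $0\leq k<n$. Since the policy has delay $\ell$, the set $\{J\leq k-\ell\}$ is a union of cells of $\cP_k$. Hence
\[
G=\{J>k-\ell\}\cap\textstyle\bigcup(\cF\cap\cP_k)
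\]
is a union of members of $\cF\cap\cP_k$. The event $\{J=k\}$ is contained in the union of their error sets. Setting $p=\varepsilon/K$, we get
\[
R_k-R_{k+1}\ \leq\ \varepsilon\,Pr(G)\ \leq\ p\,Pr(D\cap G)\ \leq\ p\,R_{k+1-\ell}.
\]
Suppose that $Z_1,\dots,Z_n$ are all positive at $p$. We claim that $R_k/Z_k$ is non-decreasing for $k\leq n$. It is constant for $k\leq0$. If it is non-decreasing up to some $k$ with $0\leq k<n$, and $\lambda=R_k/Z_k$, then
\[
R_{k+1}\geq R_k-pR_{k+1-\ell}\geq\lambda(Z_k-pZ_{k+1-\ell})=\lambda Z_{k+1}.
\]
This proves the claim, which gives $R_n>0$, a contradiction. So $p\geq1/c(n,\ell)$, that is, $K\leq c(n,\ell)\varepsilon$.

\emph{Lower bound.} Now let $p=1/c(n,\ell)$, and let $m\leq n$ be least with $Z_m(p)\leq0$. The values $Z_0,\dots,Z_m$ strictly decrease. Let $J$ take the values $0,\dots,m-1$, with $Pr(J\geq k)=Z_k$ for $k<m$. Then
\[
Pr(J=k)\leq Z_k-Z_{k+1}=p\,Pr(J>k-\ell)\qquad(0\leq k<m).
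\]
Take any rational $K$ with $0<K<\min\{1,\varepsilon/p\}$, and an event $D$ of probability $K$ independent of $J$. Put $N_k=D\cap\{J=k\}$. Then $Pr(N_k\mid J>k-\ell)<\varepsilon$ for $k<m$. These inequalities are strict, so we may perturb the law of $J$ to make it rational.

Let a state specify $J$ and whether $D$ holds. Let $\cP_k$ consist of $\{J>k-\ell\}$, if it is non-empty, and the singletons of the other states. These singletons are disjoint from $N_k$, so Proposition~\ref{p:noise} applies. It yields a structure with threshold $t$ and $B(E)=E\setminus N_k$ at stage $k$. This belief function has delay $\ell$, because $N_k$ is empty or a cell of $\cP_{k+\ell}$ whenever $k+\ell<n$. Let $\cF$ contain, for each $k<m$, all the stage-$k$ bodies of evidence that consist of $\{J>k-\ell\}$ and some values of the noise. Then $N(\cF)=D$, which has probability $K$ given each member of $\cF$. So the price is at least $K$.

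\emph{The constants.} Monotonicity in $n$ is immediate. For $0\leq k\leq\ell$ we have $Z_k=1-kp$, so $c(n,\ell)=n$ for $n\leq\ell$. The limit is known \cite[Proposition~7]{MT12}, but the proof is short. If $\ell=1$, then $Z_k=(1-p)^k$ and $c(n,1)=1$. Otherwise, put $q=1-1/\ell$ and
\[
p^*=(1-q)q^{\ell-1}=\max_{0\leq x\leq1}(1-x)x^{\ell-1}=(\ell-1)^{\ell-1}/\ell^\ell.
\]
If $p\leq p^*$, induction gives $Z_{k+1}\geq(1-pq^{1-\ell})Z_k\geq qZ_k>0$ for all $k\geq0$. Conversely, suppose that $p>0$ and all $Z_k$ are positive. The ratios $q_k=Z_{k+1}/Z_k$ lie in $(0,1]$ and satisfy $(1-q_k)q_{k-1}\cdots q_{k-\ell+1}=p$ for $k\geq0$. Along a subsequence on which $q_k$ tends to $x=\limsup q_k$, this gives $p\leq(1-x)x^{\ell-1}\leq p^*$. Hence $c(n,\ell)\to1/p^*$.
\end{proof}

For the next proof we need to compare how much one flip moves two tail probabilities. Let $T$ be a sum of $m\geq1$ independent fair signs. For a non-empty event $A=\{T\geq a\}$, put $\rho(A)=\Ex[T|A]/m\in[0,1]$. By symmetry, $\rho(A)$ is also the expectation of the first sign given $A$. So revealing that sign changes the probability of $A$ to $Pr(A)(1\pm\rho(A))$.

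\begin{lemma}
If $A,A'$ are such events and $Pr(A)\leq Pr(A')<1/2$, then
\[
\rho(A)^2\sqrt{Pr(A)}\ \leq\ 5\,\rho(A')^2\sqrt{Pr(A')}.
\]
\end{lemma}

\begin{proof}
Let $z$ be the least value of $T$ on $A'$. Since $Pr(A')<1/2$, we have $z\geq2$. Work conditionally on $A'$, and write $T=z+2G$. The law of $G$ is a truncated binomial, hence log-concave, so the ratios $Pr(G\geq i+1)/Pr(G\geq i)$ are non-increasing. Therefore $Pr(G\geq i+j)\leq Pr(G\geq i)Pr(G\geq j)$ for integers $i,j\geq 0$. Counting quadruples of non-negative integers with sum at most $G$ gives
\[
\tfrac1{24}\Ex[(G+1)^4]\leq\Ex\binom{G+4}{4}=\sum_{i_1,\dots,i_4\geq0}Pr(G\geq i_1+\dots+i_4)\leq(\Ex[G+1])^4.
\]
Minkowski's inequality, applied to $T=(z-2)+2(G+1)$, now gives $\Ex[T^4|A']\leq24\,\Ex[T|A']^4$. Dropping the conditioning, and using Jensen's inequality and $A\subseteq A'$,
\[
Pr(A)\,\Ex[T|A]^4\leq\Ex[T^4 1_A]\leq\Ex[T^4 1_{A'}]\leq24\,Pr(A')\,\Ex[T|A']^4.
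\]
Divide by $m^4$ and take square roots.
\end{proof}

Since $-T$ has the same law as $T$, the lemma also compares an upper tail with a lower tail, where $\rho$ for a lower tail is defined using $-T$.

\begin{proposition}
In \textbf{Many Flips}, $\price(b^*_{n,\delta})\leq2\cdot10^5\,\delta$ for $\delta>0$, and $\price(b_{n,t})\leq10^5(1-t)$ for $0<t<1$.
\end{proposition}

\begin{proof}
Each error set of $b_{n,t}$ consists of two disjoint, equally probable (possibly empty) tails, with total probability at most $1-t$. So $b^*_{n,\delta}(E)\subseteq b_{n,t}(E)$ for $\delta=(1-t)/2$, and the second claim follows from the first. For the first, we may assume $\delta<1/2$. Fix a non-empty $\cF\subseteq\cE$. By Proposition~\ref{p:formula}, it suffices to find $E_0\in\cF$ with $Pr_{E_0}(N(\cF))\leq2\cdot10^5\,\delta$.

\emph{Step 1: accumulated tails.} Write $N(F)=N^+(F)\cup N^-(F)$ for the upper and lower tails ruled out at $F$. For any $E\in\cE$, put
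\[
\alpha(E)=\frac1\delta\,Pr_E\Big(\bigcup_{F\in\cF,\ F\supseteq E}N^+(F)\Big).
\]
Define $\alpha^\circ(E)$ in the same way, but with $F\supsetneq E$. Define $\beta$ and $\beta^\circ$ likewise from $N^-$. Inside $E$, the upper tails in this union are nested, so the union is itself an upper tail. The same goes for lower tails. This has two consequences.
\begin{itemize}
\item[(A)] Either $\alpha(E)=\alpha^\circ(E)$, or else $E\in\cF$ and $\alpha^\circ(E)<\alpha(E)\leq1$. The same holds for $\beta$.
\item[(B)] If some flips remain at $E$, the values of $\alpha^\circ$ at its two successors are $\alpha(E)(1\pm\rho_\alpha)$, and those of $\beta^\circ$ are $\beta(E)(1\mp\rho_\beta)$. Here $\rho_\alpha$ and $\rho_\beta$ are the values of $\rho$ for the two tails, viewed as events about the remaining flips. (Take $\rho=0$ for an empty tail.)
\end{itemize}

\emph{Step 2: a potential.} Let $R=4900$. For $x,y\geq0$ define
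\[
\varphi(x)=2x+4\sqrt{R(x+R)}+\frac{16}{x+1},\qquad
\Phi(x,y)=\min\Big\{\frac1\delta,\ 4(x+y),\ \varphi(x)+\varphi(y)\Big\}.
\]
We use three properties of $\varphi$.
\begin{itemize}
\item[(a)] $\varphi$ is non-increasing on $[0,1]$, since there $\varphi'\leq2+2-4$.
\item[(b)] If $\sigma=x+y\geq10R$, then $\varphi(x)+\varphi(y)\leq4\sigma$. Indeed, by concavity of the square root,
\[
\varphi(x)+\varphi(y)\leq2\sigma+8\sqrt{R(\sigma/2+R)}+32\leq(2+8\sqrt{.06})\,\sigma+32\leq3.96\,\sigma+32\leq4\sigma.
\]
\item[(c)] $\varphi(x)\geq2x$ for all $x$, and $\varphi(x)\geq2x+4\sqrt{Rx}\geq4x$ for $x\leq4R$.
\end{itemize}

\emph{Step 3: a flip does not increase the potential on average.} Suppose some flips remain at $E$, and write $\alpha=\alpha(E)$ and $\beta=\beta(E)$. We claim that the average of $\Phi(\alpha^\circ,\beta^\circ)$ over the two successors of $E$ is at most $\Phi(\alpha,\beta)$.

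If the minimum defining $\Phi(\alpha,\beta)$ is attained by its first or second term, this is immediate from (B). Otherwise the third term is strictly smallest. By symmetry assume $\alpha\leq\beta$. Then (c) gives $4R<\beta<1/(2\delta)$. It suffices to show that $\Delta\varphi(\alpha,\rho_\alpha)+\Delta\varphi(\beta,\rho_\beta)\leq0$, where
\[
\Delta f(x,\rho)=\tfrac12f(x(1+\rho))+\tfrac12f(x(1-\rho))-f(x).
\]
The linear part of $\varphi$ contributes nothing. For $u(x)=16/(x+1)$, we use $\rho\leq1$ and $x+1\geq2\sqrt x$ to get
\[
\Delta u(x,\rho)=\frac{16\rho^2x^2}{(x+1)((x+1)^2-\rho^2x^2)}\leq\frac{16\rho^2x^2}{(x+1)(2x+1)}\leq4\rho^2\sqrt x.
\]
For $g(x)=4\sqrt{R(x+R)}$, we use $\frac12(\sqrt{1+h}+\sqrt{1-h})\leq1-h^2/8$ with $h=\rho x/(x+R)$ to get
\[
\Delta g(x,\rho)\leq-35\,\Big(\frac{x}{x+R}\Big)^{3/2}\rho^2\sqrt x.
\]
This is never positive, and for $x\geq4R$ it is at most $-25\rho^2\sqrt x$. Since $\delta\alpha\leq\delta\beta<1/2$, the lemma gives $\rho_\alpha^2\sqrt\alpha\leq5\rho_\beta^2\sqrt\beta$ (which is trivial if $\alpha=0$). Altogether,
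\[
\Delta\varphi(\alpha,\rho_\alpha)+\Delta\varphi(\beta,\rho_\beta)\leq(20+4-25)\,\rho_\beta^2\sqrt\beta\leq0.
\]

\emph{Step 4: choosing $E_0$.} Call $E\in\cF$ \emph{fresh} if $\alpha^\circ(E)+\beta^\circ(E)<10R$. Every inclusion-maximal member of $\cF$ is fresh. Let $E_0$ be inclusion-minimal among the fresh members. By (A),
\[
\Phi(\alpha(E_0),\beta(E_0))\leq4(10R+2)<2\cdot10^5.
\]
At every body of evidence $E\subsetneq E_0$ we have $\Phi(\alpha,\beta)\leq\Phi(\alpha^\circ,\beta^\circ)$. If $E\notin\cF$, the two sides are equal. If $E\in\cF$, then $E$ is not fresh, and (b), (A) and (a) give
\[
\Phi(\alpha^\circ,\beta^\circ)=\min\{1/\delta,\ \varphi(\alpha^\circ)+\varphi(\beta^\circ)\}\geq\min\{1/\delta,\ \varphi(\alpha)+\varphi(\beta)\}\geq\Phi(\alpha,\beta).
\]
Together with Step 3, this shows that $\Phi(\alpha,\beta)$ is a non-negative supermartingale as the flips after $E_0$ are revealed. If the final state lies in $N(\cF)$, then at the last stage $\alpha$ or $\beta$ equals $1/\delta$, so $\Phi=1/\delta$ by (c). Hence $Pr_{E_0}(N(\cF))/\delta\leq2\cdot10^5$.
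\end{proof}

\begin{proposition}
\textup{(i)} In \textbf{Most Frequent Face}, with $d\geq3$ and $t=1-1/d$, the price tends to $1$ as $n\to\infty$. \textup{(ii)} On any process, a question with $d$ answers and threshold $t>0$ gives price at most $(d-1)(1-t)/t$.
\end{proposition}

\begin{proof}
(i) Say that a face \emph{trails} at a time if it has come up strictly less often than every other face. In an infinite series of rolls, the probability that face $j$ trails at time $k$ tends to $1/d$, since the probability of a tie tends to $0$. So $j$ trails infinitely often with probability at least $1/d$, and hence with probability $1$ by the Hewitt--Savage zero--one law. This remains true given any finite history. Fix $\gamma\in(0,1)$. We can therefore choose $0=n_0<n_1<\dots<n_d$ so that, given any history of length $n_{j-1}$, face $j$ trails at some time in $I_j=(n_{j-1},n_j]$ with probability at least $1-\gamma$.

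Let $\cF$ contain, for each $j$, the histories with length in $I_j$ at the end of which $j$ trails, and during which each $i<j$ trailed at some time in $I_i$. This family is non-empty. Let $n$ be so large that, after any history of length at most $n_d$, any face can still finish in a tie for first place. This holds for all large $n$, since a third face can absorb one roll to correct the parity.

Suppose $j$ trails at $E\in\cF$, and let $i\neq j$. Interchanging $i$ and $j$ in the remaining rolls maps the continuations in which $j$ finishes first, alone or jointly, injectively to continuations in which $i$ finishes first alone. As $j$ can also finish jointly first and lose the lottery, $j$ is strictly less likely to win than $i$. So all the other answers are more probable than $j$, and their total probability exceeds $1-1/d$. Thus every state of $E$ in which $j$ wins lies in $N(E)$.

Given any $E\in\cF$, with probability at least $1-d\gamma$ every face $j$ trails at some time in $I_j$. In that case the state is in $N(\cF)$, whichever face wins. By Proposition~\ref{p:formula}, the price is at least $1-d\gamma$ for all large $n$.

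(ii) Let $\cF$ be non-empty, and let $E$ be an inclusion-maximal member. Every member of $\cF$ that meets $E$ is contained in $E$. For an answer $q$, consider the maximal sets among those $F\in\cF$ with $F\subseteq E$ and $q\cap N(F)\neq\emptyset$. They are disjoint, and they cover $q\cap E\cap N(\cF)$. For each of them $q\cap F\subseteq N(F)$, so $Pr(q\cap F)\leq\frac{1-t}{t}Pr(F\setminus q)$. Hence
\[
Pr(q\cap E\cap N(\cF))\leq\tfrac{1-t}{t}\,Pr(E\setminus q).
\]
Summing over $q$ gives $Pr_E(N(\cF))\leq(d-1)(1-t)/t$. Now apply Proposition~\ref{p:formula}.
\end{proof}

\begin{proposition}
Fix $0<t<1$. \textup{(i)} If an orthogonal question on a fine-graining of \textbf{Many Flips} has $B_{LK}(E)\subseteq b_{n,t}(E)$ for all $E$, then $Pr(B_{LK}(S))\leq\eta_n$, where $\eta_n\to0$ and $\eta_n$ depends only on $n$ and $t$. \textup{(ii)} If $b_{n,t}(S)\neq S$, any structure that satisfies \textsc{stability} and supports $b_{n,t}$ has threshold at most $1/2$.
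\end{proposition}

\begin{proof}
(i) By \textsc{orthogonality}, $B_{LK}(S)\cap E\subseteq B_{LK}(E)$ for every $E$. So $B_{LK}(S)$ is disjoint from all the error sets of $b_{n,t}$. Let $T_m$ be the number of heads minus the number of tails in the \emph{last} $m$ flips. By Chebyshev's inequality, $|T_m|\leq\sqrt{m/(1-t)}$ with probability at least $t$. When $m$ flips remain, answers with smaller $|T_m|$ are strictly more probable, so any state violating this bound lies in the error set at that stage. We may therefore take
\[
\eta_n=Pr\big(|T_m|\leq\sqrt{m/(1-t)}\text{ for all }m\leq n\big).
\]
The sequence $T_1,\dots,T_n$ is a simple random walk, so $\eta_n\to0$ by the law of the iterated logarithm.

(ii) Let the supporting structure have threshold $t'>0$. Then $B(S)$ is a union of answers with probability at least $t'$, and some complete sequence of flips is inconsistent with it. Let $E$ be the longest initial segment of that sequence that is consistent with $B(S)$. One of the two equiprobable successors of $E$ is disjoint from $B(S)$. By \textsc{stability}, $t'\leq Pr_E(B(S))\leq1/2$.
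\end{proof}

\end{document}
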